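# Depth of the *hidden* funnels in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic's *parametric manifold* for real Gaussian phase retrieval has a single funneling point once the oversampling ratio $\alpha=m/n$ is large. We ask how deep the funnels of the underlying $n$-dimensional objective are, that is, how far uphill a search must be allowed to go to reach the signal from every starting point. We find the answer, with sharp constants, for both standard least squares objectives. With non-squared magnitudes, the deepest funnel has depth
$$\frac{1+o(1)}{3-4\log 2}\cdot\frac{\log^2\alpha}{\alpha}\cdot n$$
as $n\to\infty$ and then $\alpha\to\infty$. The number of funnels with at least a fraction $\tau\in(0,1)$ of this depth is $\alpha^{(1-\sqrt\tau+o(1))n/2}$. Hence there is no oversampling ratio beyond which all descending algorithms succeed, and the obstruction is not a finite size effect. With squared magnitudes, the deepest funnel has depth only $(4+o(1))\log^2 n$ at every large fixed $\alpha$.

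**Index Terms: Phase retrieval; Descending algorithms; Energy barriers; Second moment method.**

## 1 Introduction

Let $\bar x\in\mathbb R^n$ be a unit vector and let $A\in\mathbb R^{m\times n}$ have iid standard normal entries. We work in the proportional regime $m/n\to\alpha$. To recover $\pm\bar x$ from $|A\bar x|$, one usually minimizes one of
$$L(x)=\frac1m\big\||A\bar x|-|Ax|\big\|_2^2,\qquad F(x)=\big\||A\bar x|^2-|Ax|^2\big\|_2^2. \tag{1}$$

Stojnic [1] minimizes these objectives over the vectors with a prescribed norm and a prescribed overlap with $\bar x$. Random duality theory (RDT) bounds the resulting function of two variables from below, and he calls the graph of the bound the *parametric manifold*. Above a critical $\alpha$ (about $1.79$ for plain RDT and $1.4$ for lifted RDT), water poured on the manifold drains to a single *funneling point*. He concludes that every descending algorithm confined to the unit ball then succeeds. He attributes the remaining traps to finite dimensional jitter and finds little conceptual difference between the two objectives.

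The manifold sees only the lowest point of each slice. This suggests a question: *if the water is poured on the objective itself, how deep are the pools that remain?* The largest depth is exactly the uphill allowance that a search needs in order to succeed from everywhere. It also separates jitter from obstacles that persist on the scale of the manifold. We determine it for both objectives.

### 1.1 Related prior work

$\star$ *Non-squared magnitudes:* Local convergence on $L$ with $m=O(n)$ is proved in [2]. Waldspurger [3] studies stagnation points of alternating projections in the complex case. McRae [4] proves that rank overparametrized versions of $L$ have benign landscapes, leaving open whether $L$ itself has spurious local minima. For the $\ell_1$ intensity objective, [5] locates the stationary points.

The closest result is due to Wang, Díaz and Jiang [6]. For that $\ell_1$ objective, with $n\ge4$ fixed and $m\to\infty$, they show that the expected number of spurious minima is $\Omega(m^{n/2-1})$ and that one exists with asymptotic probability at least $0.136$. These results do not cover the proportional regime or give barrier heights.

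$\star$ *Squared magnitudes:* The landscape of $F$ is benign for $m\gtrsim n\log^3n$ [7], and in fact for $m\gtrsim n\log n$ [8]. For $m\gtrsim n$, spurious minima can occur only near $\pm\bar x$ [8]. Liu, Wang and Wu [9] show that one-point convexity fails there when $m=o(n\log n)$. They move along the row with the largest measurement, and we use the same direction. Kac–Rice studies of smooth objectives in the proportional regime [10, 11] concern the number of minima rather than their depth.

$\star$ *Barriers and stable states:* Our notion of depth is Hajek's [12], from simulated annealing. Eliminating $x$ from $L$ leaves a quadratic form in the unknown signs. It resembles a Hopfield energy, whose metastable states Gardner [13] counted in expectation. Our funnels are analogues of the gapped states of the Sherrington–Kirkpatrick model, whose existence was proved in [14, 15] (see also [16]). Amplifying a weak second moment bound by concentration is an idea of Frieze [17].

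### 1.2 Our contributions

- We determine the largest depth of a funnel of $L$ and the number of funnels at every depth of that order (Theorem 1). The upper bound is in Section 2.1 and the matching lower bound is in Section 3.
- We show that these funnels coexist with a manifold that has a single funneling point. They trap gradient descent and alternating minimization on balls whose radius does not depend on $n$ (Section 2.2).
- We determine the largest depth for $F$ (Theorem 2, Section 4). It is of order $\log^2n$, against order $n$ for $mL$, although both objectives have typical size $m$.

All results concern sufficiently large $\alpha$. We make no claim about the small ratios simulated in [1], or about whether a particular initializer lands in a funnel.

## 2 Funnels of *real* phase retrieval

Let $\Omega$ be either $\mathbb R^n$ or the closed unit ball. Everything below holds for both choices. Let $f\in\{L,F\}$. For $m\ge2n-1$, almost surely $f$ is coercive and vanishes only at $\pm\bar x$ [18].

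For $\Delta>0$, a **$\Delta$-funnel** is a connected component $U$ of a set $\{x\in\Omega:f(x)<\ell+\Delta\}$ such that $\min_Uf=\ell>0$. A minimizer in $U$ is called a **bottom**. Every path from a bottom to a lower point must climb by at least $\Delta$. Set
$$N_f(\Delta)=\#\{\Delta\text{-funnels of }f\},\qquad \mathcal D(f)=\sup\{\Delta:N_f(\Delta)>0\}.$$

We use three elementary facts.

- Distinct $\Delta$-funnels are disjoint. If two meet, one contains the other, and this forces their levels $\ell$ to agree.
- If $N_f(\Delta)=0$, every $x$ is joined to $\pm\bar x$ by a path on which $f<f(x)+\Delta$. Otherwise a minimizer of $f$ on the component of that sublevel set containing $x$ would be a bottom.
- Suppose $f>0$ on a compact subset of $\Omega$ containing $x$, and $f\ge f(x)+\Delta$ on its boundary. Then the set contains a $\Delta$-funnel, namely the one around a minimizer of $f$ on it.

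Throughout, "whp" means with probability tending to one as $n\to\infty$ at fixed $\alpha$. Put
$$\kappa=\frac{\log\alpha}{\alpha},\qquad c_0=\frac34-\log2,\qquad D_*=\frac1{4c_0}=\frac1{3-4\log2}\approx4.397,$$
$$r_0=\frac2\pi,\qquad \mathcal S=\{x:x\perp\bar x,\ \|x\|=r_0\}.$$

**Theorem 1.** *Fix $D,\epsilon>0$. For all $\alpha\ge\alpha_0(D,\epsilon)$ the following hold whp.*

*(a) If $D>D_*$, then $N_L(D\kappa^2)=0$.*

*(b) If $D<D_*$, then*
$$\left|\frac{\log N_L(D\kappa^2)}{n\log\alpha}-\frac12\left(1-\sqrt{D/D_*}\right)\right|\le\epsilon.$$
*The lower bound is attained by funnels lying entirely within distance $O(\kappa)$ of $\mathcal S$.*

*In particular, $\mathcal D(L)/\kappa^2\to D_*$ in probability as $n\to\infty$ and then $\alpha\to\infty$.*

The theorem follows from Lemmas 2 and 6 below, since $\sqrt{c_0D}=\frac12\sqrt{D/D_*}$.

**Conventions.** Constants $c,C>0$ may depend on fixed parameters such as $D$ and $\epsilon$, but not on $\alpha$ or $n$. We take $\alpha$ large in terms of those parameters. The symbol $o_\alpha(1)$ denotes a quantity bounded, for all large $n$, by a deterministic function of $\alpha$ that tends to zero. The symbol $o(n)$ refers to fixed $\alpha$.

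By rotational invariance we take $\bar x=e_1$. Write $A=[g,B]$, with rows $a_i^T$, and $y_i=|g_i|$. For a vector $x$ put $h=Ax$, $R=\|x\|$, $x_1=R\sin\vartheta$ and $r=\|x_{2:n}\|=R\cos\vartheta$.

We use the following standard estimates [19, 20].

**(G1)** With probability at least $1-2e^{-n/2}$, $\|A^TA/m-I\|\le C/\sqrt\alpha$. For a fixed matrix $W$, we have $\|WB\|\le\|W\|_F+\|W\|(\sqrt n+s)$ with probability at least $1-e^{-s^2/2}$.

**(G2)** For fixed $\eta\in(0,1)$, whp every submatrix $A_I$ with at most $\eta m$ rows satisfies $\|A_I\|^2\le C(\eta\log(e/\eta)+1/\alpha)m$, with $C$ absolute. This follows from (G1) by a union bound.

**(G3)** For fixed Lipschitz $\psi$ and fixed measurable $\chi$ of polynomial growth, whp
$$\sup_{\|x\|\le2}\Big|\frac1m\sum_i\chi(g_i)\psi(h_i)-\mathbb E\chi(g_1)\psi(h_1)\Big|\le\frac C{\sqrt\alpha}.$$
Given $g$, this follows from symmetrization, contraction and Gaussian concentration. The conditional mean depends on $x$ only through $(x_1,r)$ and obeys the uniform law of large numbers.

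### 2.1 Analysis of $N_L(\Delta)$ via the first moment

The analysis has four steps. We expand $L$ exactly, locate its local minima, describe the rows that are about to change sign, and count the points at which such rows are unusually scarce.

**1) *Algebraic representation:*** Let $s_i=\operatorname{sgn}(h_i)$, with $\operatorname{sgn}(0)=1$, and set
$$v_i=h_i-y_is_i,\qquad G(x)=\frac1mA^Tv.$$
Then $\|v\|^2=mL(x)$. The identity $|h_i+u|=|h_i|+s_iu+2(-s_iu-|h_i|)_+$ gives
$$\frac{L(x+\kappa\delta)-L(x)}{\kappa^2}=\frac{2G(x)^T\delta}{\kappa}+\frac{\|A\delta\|^2}m-K_x(\delta), \tag{2}$$
where
$$K_x(\delta)=\frac4{m\kappa}\sum_iy_i\Big(-s_ia_i^T\delta-\frac{|h_i|}\kappa\Big)_+ .$$
The function $K_x$ is convex and nonnegative. In particular, on the event in (G1),
$$L(x+\delta)\le L(x)+2G(x)^T\delta+2\|\delta\|^2. \tag{3}$$

**2) *Locating the local minima:*** Let $\Phi(x)=\frac1m\sum_iy_i|h_i|$. Its mean and the mean of $L$ are
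$$\bar\Phi=\frac2\pi R(\cos\vartheta+\vartheta\sin\vartheta),\qquad \bar L=1+R^2-2\bar\Phi. \tag{4}$$

**Lemma 1.** *Whp, every local minimum $x\ne\pm\bar x$ of $L$ on $\Omega$ lies within $o_\alpha(1)$ of $\mathcal S$ and has $G(x)=0$. Also, $L\ge1/2$ on a neighborhood of $\mathcal S$ of constant radius.*

*Proof.* The last claim follows from (G1) and (G3), because $\bar L=1-4/\pi^2>1/2$ on $\mathcal S$.

At a local minimum, (3) forces $G(x)^T(x'-x)\ge0$ for all $x'\in\Omega$. Thus $G(x)=-\mu x$ with $\mu\ge0$, and $\mu=0$ unless $R=1$. From $x^TG(x)\le0$ we get $\|h\|\le\|g\|$, so $R\le2$. Also $x\neq0$, since $L$ decreases from $0$ along $e_1$.

The vector
$$A^TAx/m-G(x)=(1+\mu)x+o_\alpha(1)$$
is a subgradient of the convex homogeneous function $\Phi$ at $x/R$. Restrict to a plane containing $e_1$ and $x$. There $\bar\Phi$ is a fixed function that is $C^1$ away from the origin, and (G3) bounds $\Phi-\bar\Phi$ uniformly. Comparing difference quotients, the projection of the subgradient on this plane is $\nabla\bar\Phi(x/R)+o_\alpha(1)$. Its angular and radial components give
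$$\vartheta\cos\vartheta=o_\alpha(1),\qquad(1+\mu)R=\tfrac2\pi(\cos\vartheta+\vartheta\sin\vartheta)+o_\alpha(1).$$
So either $x$ is within $o_\alpha(1)$ of $\mathcal S$, in which case $\mu=0$, or it is within $o_\alpha(1)$ of $\pm\bar x$.

In the second case we argue as in [2]. By symmetry assume that $\delta=x-\bar x$ has norm $o_\alpha(1)$. On $I=\{i:s_i\ne\operatorname{sgn}g_i\}$ we have $y_i\le|a_i^T\delta|$. Thus $|I|\le\#\{i:y_i\le\eta\}+\|A\delta\|^2/\eta^2$ for every $\eta>0$, so $|I|=o_\alpha(1)m$. By (G1) and (G2),
$$0\ge mG(x)^T\delta\ge\|A\delta\|^2-2\|A_I\delta\|^2\ge\tfrac m2\|\delta\|^2.$$
Hence $x=\bar x$. ∎

**3) *Rows near a sign change:*** Put $\sigma_i=-s_i\operatorname{sgn}g_i$ and $w_i=|h_i|/\kappa$. Let $\nu$ be the measure $\frac12e^{-y^2/2}\,dy\,dw$ on $(0,\infty)^2$. For fixed $x$ with $r>0$, the law of $(y_i,w_i)$ on the event $\sigma_i=\sigma$ is
$$\kappa\,\frac{r_0}r\exp\Big(-\frac{(\kappa w+\sigma x_1y)^2}{2r^2}\Big)\,\nu(dy,dw). \tag{5}$$

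For $t>0$ let $k_t(y,w)=y(ty-w)_+$. Then
$$K_x(\sigma te_1)=\frac4{m\kappa}\sum_{i:\sigma_i=\sigma}k_t(y_i,w_i).$$
Integrating over $w$ and using Frullani's integral gives
$$\int(1-e^{-\beta k_t})\,d\nu=\frac t2-\frac{\log(1+2\beta t)}{4\beta}.$$
Define $\lambda_t=e^{-k_t/(2t)}$. The last identity and its $\beta$-derivative at $\beta=1/(2t)$ yield
$$\begin{gathered}\int(1-\lambda_t)\,d\nu=\frac t2(1-\log2),\qquad t^2-4\int k_t\lambda_t\,d\nu=4c_0t^2,\\ \int(\lambda_t\log\lambda_t-\lambda_t+1)\,d\nu=c_0t.\end{gathered} \tag{6}$$

These formulas explain the constant $D_*$. Thinning the rows by $\lambda_t$ creates a barrier $4c_0t^2\kappa^2$ in both directions $\pm e_1$, at a probability cost of $\alpha^{-2c_0tn}$. There are about $\alpha^{n/2}$ nearly stationary points, so one can afford $2c_0t<1/2$. The proofs below make this precise.

**4) *Counting:***

**Lemma 2.** *For $D,\epsilon>0$ and large $\alpha$, whp $N_L(D\kappa^2)\le\alpha^{(1/2-\sqrt{c_0D}+4\epsilon)n}$.*

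*Proof.* Let $\mathcal N$ be a $(1/\alpha)$-net of the $o_\alpha(1)$-neighborhood of $\mathcal S$ from Lemma 1, with $|\mathcal N|\le(C\alpha)^n$. Take a bottom $x^*$ of a $D\kappa^2$-funnel and a point $x\in\mathcal N$ within $1/\alpha$ of it.

Since $G(x^*)=0$, (3) shows that the ball of radius $2/\alpha$ about $x^*$ lies in the funnel. So different funnels receive different net points. Apply (3) to a step of length $1/\alpha$ from $x$ in the direction $-G(x)$:
$$L(x^*)\le L(x)-\frac{2\|G(x)\|}\alpha+\frac2{\alpha^2}\le L(x^*)-\frac{2\|G(x)\|}\alpha+\frac4{\alpha^2}.$$
Together with Lemma 1, this gives
$$\|G(x)\|\le2/\alpha,\qquad\|v\|^2\ge m/2. \tag{7}$$

Let $T=\sqrt{D/c_0}$. By (2), uniformly over $0\le t\le T$ and $\sigma=\pm1$,
$$\kappa^{-2}\big(L(x+\sigma t\kappa e_1)-L(x^*)\big)=t^2-K_x(\sigma te_1)+o_\alpha(1).$$
For each $\sigma$ there are two possibilities.

- The segment leaves the funnel. Then $K_x(\sigma te_1)\le t^2-D+o_\alpha(1)$ for some $t$, necessarily in $[\sqrt D/2,T]$.
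- The segment stays in the funnel. Then $K_x(\sigma Te_1)\le T^2+o_\alpha(1)$.

Now $\frac{c_0t}2+\frac D{8t}\ge\frac12\sqrt{c_0D}=\frac{c_0T}2$. So in either case some $t\in[\sqrt D/2,T]$ satisfies
$$\frac{K_x(\sigma te_1)}{8t}\le\frac t2(1-\log2)-\frac12\sqrt{c_0D}+o_\alpha(1).$$
The left side is nondecreasing in $t$. Rounding down to a fixed grid of mesh $\epsilon$ in this interval gives grid points $t_\pm$ with
$$\sum_\sigma\frac{K_x(\sigma t_\sigma e_1)}{8t_\sigma}\le b-\sqrt{c_0D}+\epsilon,\qquad b=\sum_\sigma\frac{t_\sigma}2(1-\log2). \tag{8}$$

We now fix $x\in\mathcal N$ and $t_\pm$ and bound the probability of (7) and (8). The left side of (8) equals $(m\kappa)^{-1}\sum_iX_i$, where $X_i=-\log\lambda_{t_{\sigma_i}}(y_i,w_i)$ are iid. By (5), (6) and Fatou's lemma,
$$\mathbb Ee^{-X_i}\le1-\kappa(b-o_\alpha(1))$$
uniformly on $\mathcal N$. Markov's inequality applied to $e^{-\sum X_i}$ bounds the probability of (8) by $\exp(-m\kappa(\sqrt{c_0D}-2\epsilon))$.

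Both $v$ and the event (8) are determined by $(g,h)$. Given $(g,h)$, the projection of $A^Tv/\|v\|$ on $\{e_1,x\}^\perp$ is standard Gaussian. So (7) has conditional probability at most
$$\mathbb P(\chi^2_{n-2}\le9n/\alpha)\le(C/\alpha)^{(n-2)/2}.$$
Since $m\kappa\sim n\log\alpha$, the expected number of net points satisfying (7) and (8) for some $t_\pm$ is at most $\alpha^{(1/2-\sqrt{c_0D}+3\epsilon)n}$. Markov's inequality completes the proof. ∎

### 2.2 Algorithmic implications

The plain RDT manifold of [1] is the graph of $\phi_0=\max(\sqrt{\alpha\bar L}-r,0)^2$ over the quarter disc $x_1,r\ge0$, $R\le1$. Its shape is determined numerically there. For large $\alpha$ it can be checked by hand.

**Lemma 3.** *For $\alpha>\pi^2/2$, the only local minimum of $\phi_0$ is $(x_1,r)=(1,0)$.*

*Proof.* Let $\psi=\sqrt{\alpha\bar L}-r$ and take any other point. At the origin, increasing $x_1$ decreases $\psi$. If $R>0$ and $x_1<2\vartheta/\pi$, then $R<1$ and
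$$\partial_{x_1}\bar L=2x_1-\tfrac4\pi(\vartheta+\sin\vartheta\cos\vartheta)<0.$$
In the remaining case $\vartheta<\pi/2$ and $\bar L\le(1-x_1)^2+r^2\le2\cos^2\vartheta$. At fixed $R$,
$$\partial_\vartheta\psi=R\vartheta\Big(\frac{\sin\vartheta}\vartheta-\frac2\pi\cos\vartheta\sqrt{\alpha/\bar L}\Big),$$
and the bracket is negative near the point. So increasing $\vartheta$ decreases $\psi$.

Thus $(1,0)$, where $\psi=0$, is the only local minimum of $\psi$. By compactness $\psi>0$ elsewhere, and $\phi_0=\psi^2$. ∎

For large $\alpha$, a manifold with a single funneling point therefore coexists with exponentially many funnels of $L$. By (3), each $D\kappa^2$-funnel contains an open ball of radius $\kappa\sqrt{D/2}$, which does not depend on $n$.

No descending path leaves a funnel. Nor do the iterates of gradient descent, $x\mapsto x-\beta G(x)$ with $0<\beta\le1$, or of alternating minimization, $x\mapsto x-m(A^TA)^{-1}G(x)$. Indeed, by (2) and (3), $L\le L(x)$ along the whole segment from $x$ to the next iterate. Started anywhere in the funnels of Theorem 1(b) that lie near $\mathcal S$, these algorithms keep an overlap of $O(\kappa)$ forever.

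## 3 Planted second moment

Fix $t>0$ with $H:=2c_0t<1/2$, and fix $0<\eta<1/2-H$. We construct funnels of depth close to $4c_0t^2\kappa^2$.

**1) *The planted law:*** When used as scalars, $g$ and $z$ denote independent standard normals, and $y=|g|$. Define
$$\lambda(g,z)=\begin{cases}\lambda_t(y,r_0|z|/\kappa),&y\le\log\alpha,\\1,&y>\log\alpha,\end{cases}\qquad\bar\lambda(g)=\mathbb E_z\lambda,\qquad\Lambda=\lambda/\bar\lambda.$$
Since $\lambda=1$ for $|z|\ge t\kappa y/r_0$,
$$0\le1-\bar\lambda\le C\kappa y\mathbf 1_{y\le\log\alpha},\qquad\lambda\le\Lambda\le(1+o_\alpha(1))\lambda. \tag{9}$$
By (5), (6) and dominated convergence,
$$\mathbb E\Lambda\log\Lambda=\mathbb E\Lambda\log\lambda-\mathbb E\log\bar\lambda=\kappa(H+o_\alpha(1)). \tag{10}$$
Let $r_\alpha=\mathbb E[\Lambda y|z|]/\mathbb E[\Lambda z^2]$. Since $|\Lambda-1|\le1-\lambda+C\kappa y$, we have $r_\alpha=r_0+O(\kappa)$.

For a unit vector $u\in\mathbb R^{n-1}$ put
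$$x_u=(0,r_\alpha u),\qquad z=Bu,\qquad\mathcal L_u=\prod_i\Lambda(g_i,z_i),\qquad d\mathbb P_u=\mathcal L_u\,d\mathbb P.$$
At $x_u$ the residual is $v_i=r_\alpha z_i-y_i\operatorname{sgn}z_i$. Write $\hat v=v/\|v\|$, and let $\Pi_u$ be the projection on $u^\perp$. Under $\mathbb P_u$ the rows are iid, and $B\Pi_u$ is still Gaussian and independent of $(g,z)$.

Let $\mathcal C=\{\delta:|\delta_1|\le t,\ \|\delta_{2:n}\|\le S\}$, with $S=S(t)$ chosen below. Consider the events
$$\begin{aligned}\mathcal G_u&=\{\|\Pi_uB^T\hat v\|^2\le n/\alpha\},\\ \mathcal T_u&=\{\mathcal L_u\le\alpha^{(H+\eta)n},\ \|v\|^2\le m,\ |g^Tv|+|z^Tv|\le m/\alpha\},\\ \mathcal K_u&=\{\|\delta\|^2-K_{x_u}(\delta)\ge4c_0t^2-\eta\ \text{ for all }\delta\in\partial\mathcal C\},\end{aligned}$$
and let $\mathcal E_u$ be their intersection. On $\mathcal E_u$ we have $\|G(x_u)\|\le3/\alpha$. Given $(g,z)$, the event $\mathcal G_u$ has the constant probability
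$$p=\mathbb P(\chi^2_{n-2}\le n/\alpha)=e^{-\frac n2(\log\alpha-1+1/\alpha)+o(n)}\ge\alpha^{-n/2}. \tag{11}$$

**2) *A barrier in every direction:***

**Lemma 4.** *For a suitable $S(t)$ and large $\alpha$, $\mathbb P_u(\mathcal E_u)/p\to1$ as $n\to\infty$.*

*Proof.* Conditioning on $\mathcal G_u$ does not change the law of $(g,z)$. We have $\mathbb E_ug_iv_i=0$ by symmetry, $\mathbb E_uz_iv_i=0$ by the choice of $r_\alpha$, and $\mathbb E_uv_i^2=1-4/\pi^2+o_\alpha(1)$. With (10), the law of large numbers gives $\mathbb P_u(\mathcal T_u\mid\mathcal G_u)\to1$. It remains to treat $\mathcal K_u$.

*The mean.* Let $\delta_u=u^T\delta_{2:n}$ and $b=\|\Pi_u\delta_{2:n}\|$. Then $K_{x_u}(\delta)=(m\kappa)^{-1}\sum_iY_i$, where
$$Y_i=4y_i\Big(\sigma_iy_i\delta_1+b\zeta_i-(r_\alpha+\kappa\delta_u)\frac{|z_i|}\kappa\Big)_+$$
and the $\zeta_i$ are iid standard normals independent of $(g,z)$. By (5), (9) and dominated convergence, $\mathbb E_uY_i=\kappa(\bar K(\delta)+o_\alpha(1))$ uniformly for bounded $\delta$, with
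$$\bar K(\delta)=4\sum_{\sigma=\pm1}\int\lambda_t\,y\,\mathbb E(\sigma y\delta_1+b\zeta-w)_+\,d\nu.$$
If $\lambda_t$ is replaced by $1$, this expression equals $2\delta_1^2+b^2$. Hence
$$\|\delta\|^2-\bar K(\delta)=\delta_u^2-\delta_1^2+\Psi(\delta_1,b),$$
where
$$\Psi(\delta_1,b)=4\sum_\sigma\int(1-\lambda_t)\,y\,\mathbb E(\sigma y\delta_1+b\zeta-w)_+\,d\nu\ge0.$$

By Jensen's inequality $\Psi(\pm t,b)\ge\Psi(t,0)$, and $\Psi(t,0)-t^2=4c_0t^2$ by (6). Moreover, $\Psi$ is even and convex in $\delta_1$, so $\Psi(\delta_1,b)\ge\Psi(0,b)$, which tends to infinity with $b$. We can therefore choose $S$ so that
$$\|\delta\|^2-\bar K(\delta)\ge4c_0t^2\quad\text{on }\partial\mathcal C. \tag{12}$$

*Deviations at one point.* For bounded $\delta$ we have $Y_i\le Cy_i(y_i+|\zeta_i|)$, and $Y_i=0$ unless $|z_i|\le C\kappa(y_i+|\zeta_i|)$. Thus $\mathbb E_uY_i^2e^{cY_i}\le C\kappa$, and
$$\mathbb E_ue^{\beta Y_i}\le\exp(\beta\,\mathbb E_uY_i+C\beta^2\kappa)\qquad(0\le\beta\le c).$$

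Conditioning on $\mathcal G_u$ can only decrease $\mathbb E_ue^{\beta\sum Y_i}$. To see this, fix $(g,z)$ and write $B\Pi_u=\hat vW^T+B_0$, where $W=\Pi_uB^T\hat v$ is standard Gaussian in $u^\perp$ and independent of $B_0$. The function $e^{\beta\sum Y_i}$ is convex in $W$, so its average over a centered sphere is nondecreasing in the radius. The event $\mathcal G_u$ only bounds that radius from above.

Chernoff's bound now gives
$$\mathbb P_u\big(K_{x_u}(\delta)>\bar K(\delta)+\eta/2\ \big|\ \mathcal G_u\big)\le e^{-cm\kappa}. \tag{13}$$

*Uniformity.* Take an $\eta'$-net of the ball of radius $t+S+1$, for a small constant $\eta'$. It has at most $C^n$ points, while $m\kappa\sim n\log\alpha$. So the bound (13) can be summed over the net.

Each $\delta\in\mathcal C$ lies in the convex hull of the net points within $3\eta'$ of it. Indeed, for any unit vector $e$, the net point nearest to $\delta+2\eta'e$ rules out a separating hyperplane with normal $e$. The function $K_{x_u}$ is convex, and $\bar K$ is Lipschitz on the ball with a constant independent of $n$ and $\alpha$. For small $\eta'$ we obtain $K_{x_u}\le\bar K+\eta$ on $\mathcal C$, with conditional probability tending to one. Together with (12), this gives $\mathcal K_u$. ∎

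**3) *Handling the second moment:*** Let $Z=\int\mathcal L_u\mathbf 1_{\mathcal E_u}\,du$, where $du$ is the uniform probability measure on the sphere. By Lemma 4, $\mathbb EZ\sim p$.

**Lemma 5.** *For large $\alpha$, $\mathbb EZ^2\le e^{o(n)}p^2$.*

*Proof.* Let $q=u^Tu'$ and $\gamma=\sqrt{1-q^2}$, and use primes for quantities attached to $u'$. The density of $q$ is at most $C\sqrt n\,\gamma^{n-4}$. Put $\Gamma(q)=\mathbb E[\mathcal L_u\mathcal L_{u'}\mathbf 1_{\mathcal E_u\cap\mathcal E_{u'}}]$. It suffices to prove, uniformly in $q$, that
$$\gamma^{n-4}\,\Gamma(q)\le e^{o(n)}p^2. \tag{14}$$
Let $\gamma_1=\alpha\kappa^2=(\log^2\alpha)/\alpha$.

*Close pairs: $\gamma\le\gamma_1$.* The bound on $\mathcal L_{u'}$ in $\mathcal T_{u'}$ and (11) give
$$\Gamma\le\alpha^{(H+\eta)n}p\le\alpha^{(H+\eta+1/2)n}p^2.$$
Since $H+\eta<1/2$, (14) follows.

*A general bound for $\gamma\ge\gamma_1$.* Let $f\ge0$ be a nonincreasing function of the norm on $\mathbb R^k$, let $W$ be standard Gaussian, and let $0<s\le1$. Anderson's inequality [21] and a comparison of densities give, for every shift $d$,
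$$\mathbb Ef(d+sW)\le\mathbb Ef(sW)\le s^{-k}\,\mathbb Ef(W). \tag{15}$$
We use this twice.

First take $f=1-\lambda(g,\cdot)$. This gives $\mathbb E[(1-\lambda)(1-\lambda')\mid g]\le(1-\bar\lambda)^2/\gamma$. By (9),
$$M:=\mathbb E\Lambda\Lambda'\le1+C\kappa^2(1/\gamma-1)\le1+C\kappa^2q^2/\gamma.$$

Next condition on $(g,z,z')$. The projections of $B^T\hat v$ and $B^T\hat v'$ on $\{u,u'\}^\perp$ are standard Gaussian vectors of dimension $n-3$ with correlation $\hat\rho=\hat v^T\hat v'$. Apply (15) to the indicator of a ball. The conditional probability of $\mathcal G_u\cap\mathcal G_{u'}$ is then at most $e^{o(n)}p^2(1-\hat\rho^2)^{-n/2}$. It is also at most $1\le\alpha^np^2$.

Let $\mathbb Q$ make the triples $(g_i,z_i,z_i')$ iid, with density $\Lambda\Lambda'/M$ relative to their Gaussian law. We have shown that
$$\frac{\gamma^{n-4}\Gamma(q)}{p^2}\le e^{o(n)}\,\gamma^n\,e^{C_1n\gamma_1q^2/\gamma}\ \mathbb E_{\mathbb Q}\min\{(1-\hat\rho^2)^{-n/2},\alpha^n\}. \tag{16}$$
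By (9), $M=1+o_\alpha(1)$. So the density $\Lambda\Lambda'/M$ is at most $2$, and it is at least $c$ on $\{y\le2\}$. In particular, $v_i$ and $v_i'$ are uniformly sub-Gaussian under $\mathbb Q$.

*Keeping $\hat\rho$ away from $\pm1$.* Consider the rows with $1\le y_i\le2$ and $|z_i|,|z_i'|\le1/2$. On them $|v_i|,|v_i'|\ge1/2$, and $v_iv_i'$ has the sign of $z_iz_i'$. Polar coordinates show that a row is of this kind with one of the two signs with probability at least $c$, and with the other sign with probability at least $c\gamma$.

Outside an event of probability $Ce^{-c\gamma m}$, both counts are at least half their means, and $\|v\|^2,\|v'\|^2\le m$. Each pair of such rows with opposite signs contributes at least $1/4$ to
$$\|v\|^2\|v'\|^2(1-\hat\rho^2)=\sum_{i<j}(v_iv_j'-v_jv_i')^2.$$
Thus, for some constant $c_1>0$, the event $\mathcal B=\{1-\hat\rho^2\ge c_1\gamma\}$ satisfies
$$\mathbb Q(\mathcal B^c)\le Ce^{-cn\log^2\alpha}\le\alpha^{-2n}.$$
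The contribution of $\mathcal B^c$ to (16) is at most $e^{o(n)}(e^{C_1}/\alpha)^n$, which is negligible.

*Intermediate pairs: $\gamma_1\le\gamma\le\gamma_0:=c_1e^{-2C_1}$.* The contribution of $\mathcal B$ to (16) is at most $e^{o(n)}(\gamma e^{2C_1}/c_1)^{n/2}\le e^{o(n)}$.

*Distant pairs: $\gamma\ge\gamma_0$.* For $v_0=r_0z-y\operatorname{sgn}z$ one has
$$\mathbb Ev_0v_0'=\frac2\pi\arcsin q-\frac4{\pi^2}q,\qquad\mathbb Ev_0^2=1-\frac4{\pi^2}.$$
The ratio $\arcsin(q)/q$ increases strictly from $1$ to $\pi/2$ on $(0,1]$. Hence $|\mathbb Ev_0v_0'|\le(1-2c_2)|q|\,\mathbb Ev_0^2$ in this range, for some $c_2=c_2(\gamma_0)>0$.

For functions odd in $z$, the Hermite expansion in $z$ gives
$$|\mathbb Ef_1(g,z)f_2(g,z')|\le|q|\,\|f_1\|_{L^2}\|f_2\|_{L^2}.$$
The single-row functions $\Lambda v$ and $v_0$ are odd in $z$, and $\|\Lambda v-v_0\|_{L^2}=o_\alpha(1)$. Therefore $\mathbb E[\Lambda v\Lambda'v']=\mathbb Ev_0v_0'+o_\alpha(1)|q|$. Also $\mathbb E[\Lambda\Lambda'v^2]=\mathbb Ev_0^2+o_\alpha(1)$. It follows that
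$$\rho:=\frac{\mathbb E_{\mathbb Q}v_iv_i'}{\mathbb E_{\mathbb Q}v_i^2}\quad\text{satisfies}\quad|\rho|\le(1-c_2)|q|.$$
Consequently $\hat\rho^2\le(1-c_2)q^2+(\hat\rho-\rho)^2/c_2$, and on $\mathcal B$,
$$\log\frac{1-q^2}{1-\hat\rho^2}\le\frac{\hat\rho^2-q^2}{1-\hat\rho^2}\le-c_2q^2+C_2(\hat\rho-\rho)^2.$$

Bernstein's inequality for the three sums defining $\hat\rho$ gives $\mathbb Q(|\hat\rho-\rho|>s)\le Ce^{-cms^2}$ for $0\le s\le2$. Hence $\mathbb E_{\mathbb Q}e^{C_2n(\hat\rho-\rho)^2/2}\le C$ for large $\alpha$. The contribution of $\mathcal B$ to (16) is then at most
$$e^{o(n)}\exp\big(nq^2(C_1\gamma_1/\gamma_0-c_2/2)\big)\le e^{o(n)},$$
because $\gamma_1=o_\alpha(1)$. This proves (14). ∎

**4) *Passing to high probability:***

**Lemma 6.** *For $0<D<D_*$, $\epsilon>0$ and large $\alpha$, whp at least $\alpha^{(1/2-\sqrt{c_0D}-\epsilon)n}$ distinct $D\kappa^2$-funnels of $L$ lie within $O(\kappa)$ of $\mathcal S$.*

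*Proof.* Choose $t$ slightly above $\sqrt{D/(4c_0)}$, and then $\eta$ small, so that
$$4c_0t^2-3\eta\ge D,\qquad H+2\eta<\min\{1/2,\ \sqrt{c_0D}+\epsilon\}.$$
Let $\mathcal A$ be the set of matrices for which $Z\ge p/2$ and the first bound in (G1) holds. Lemmas 4 and 5 and the Paley–Zygmund inequality give $\mathbb P(\mathcal A)\ge e^{-o(n)}-2e^{-n/2}=e^{-o(n)}$.

For a matrix in $\mathcal A$, the set of $u$ for which $\mathcal E_u$ holds has measure at least $\frac12\alpha^{-(1/2+H+\eta)n}$. A spherical cap of radius $4S\kappa$ has measure at most $(C\kappa)^{n-2}$. Greedy selection thus gives at least $\alpha^{(1/2-H-2\eta)n}$ such vectors $u$ whose cylinders $x_u+\kappa\mathcal C$ are disjoint. By (2), the event $\mathcal K_u$, and $\|G(x_u)\|/\kappa\le3/\log\alpha$, each of them satisfies
$$L\ge L(x_u)+(4c_0t^2-2\eta)\kappa^2\quad\text{on }x_u+\kappa\,\partial\mathcal C. \tag{17}$$

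The Frobenius distance to $\mathcal A$ is a $1$-Lipschitz function of $A$ that vanishes with probability at least $e^{-o(n)}$. By Gaussian concentration, whp there is $A'\in\mathcal A$ with $\|A-A'\|_F=o(\sqrt n)$. On the unit ball,
$$\big|\sqrt{L_A}-\sqrt{L_{A'}}\big|\le\frac{2\|A-A'\|}{\sqrt m}\to0,$$
and $L_{A'}$ is bounded. Since $\kappa$ does not depend on $n$, the cylinders found for $A'$ satisfy (17) for $A$, with $3\eta$ in place of $2\eta$.

These cylinders lie in the unit ball and within $O(\kappa)$ of $\mathcal S$, where $L\ge1/2$ by Lemma 1. Each therefore contains a $D\kappa^2$-funnel. ∎

This completes the proof of Theorem 1.

## 4 Squared magnitudes

For $F$, the largest depth is set by a single measurement.

**Theorem 2.** *There is an absolute constant $\alpha_0$ such that, for every fixed $\alpha\ge\alpha_0$, whp*
$$y_{(2)}^4-19\alpha\,y_{(1)}^2\le\mathcal D(F)\le y_{(1)}^4,$$
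*where $y_{(1)}\ge y_{(2)}$ are the two largest entries of $|A\bar x|$. In particular, $\mathcal D(F)/\log^2n\to4$ in probability.*

*Proof.* **1) *Locating the local minima:*** For $\Omega=\mathbb R^n$ the localization is essentially known [8]. We also need the value of $F$ and the constrained case, so we give the argument.

Write $\langle\cdot\rangle$ for the average over rows. At a local minimum $x$ we have $\nabla F(x)=-4m\mu x$, where $\mu\ge0$ and $\mu=0$ at interior points. Taking the inner product with $x$ gives
$$\langle h^4\rangle+\mu R^2=\langle g^2h^2\rangle. \tag{18}$$
By Cauchy–Schwarz, whp $\langle h^4\rangle\le\langle g^4\rangle\le4$, and so $R\le2$.

At most $4m/T^4$ rows have $|h_i|>T$. For $k=1,2,3$, Hölder's inequality bounds their contribution to $\langle|g|^k|h|^{4-k}\rangle$ by
$$\langle g^8\rangle^{k/8}\langle h^4\rangle^{1-k/4}(4/T^4)^{k/8}\le CT^{-k/2}.$$
Clip $h$ at $\pm T$, apply (G3), and let $T$ be large. Uniformly over local minima, we obtain
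$$\begin{aligned}\langle g^2h^2\rangle&=R^2+2x_1^2+o_\alpha(1),&\langle h^4\rangle&\ge3R^4-o_\alpha(1),\\ \langle gh^3\rangle&=3R^2x_1+o_\alpha(1),&\langle g^3h\rangle&=3x_1+o_\alpha(1).\end{aligned}$$
Thus (18) implies
$$3R^4+\mu R^2\le R^2+2x_1^2+o_\alpha(1). \tag{19}$$

At an interior minimum, the first and second derivatives along $e_1$ give
$$x_1(R^2-1)=o_\alpha(1),\qquad R^2+2x_1^2\ge1-o_\alpha(1).$$
The second relation and (19) keep $x_1$ away from zero. So $R=1+o_\alpha(1)$, which also holds at boundary minima.

Now (19) gives $|x_1|=1+o_\alpha(1)$ and $\mu=o_\alpha(1)$. By (18), $F/m\le\langle g^4\rangle-\langle g^2h^2\rangle$. Up to the sign of $x$, every local minimum therefore satisfies
$$\|x-\bar x\|=o_\alpha(1),\qquad\mu=o_\alpha(1),\qquad F(x)=o_\alpha(1)\,m. \tag{20}$$

**2) *Reflecting one measurement:*** Fix a row $i$ and put $\omega_j=a_j^Ta_i/\|a_i\|^2$. Whp, simultaneously for all $i$,
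$$\|a_i\|^2\sim n,\qquad\sum_{j\ne i}g_j^2\omega_j^2\le1.01\alpha,\qquad\sum_{j\ne i}\omega_j^4\le\frac{4\alpha}n. \tag{21}$$
Indeed, given $a_i$, the pairs $(g_j,\|a_i\|\omega_j)$ for $j\neq i$ are iid standard Gaussian pairs. Their correlation $g_i/\|a_i\|$ tends to zero uniformly in $i$, whp. A fourth moment bound gives a failure probability of $O(m^{-2})$ for each sum, and a union bound applies.

Let $x$ be a local minimum with $h_i^2\le g_i^2$. Consider $x^\tau=x+\tau a_i/\|a_i\|^2$ for $\tau$ between $0$ and $-2h_i$. This segment joins $x$ to its reflection in $a_i^\perp$, so it stays in $\Omega$. Expanding exactly,
$$F(x^\tau)-F(x)=-\frac{4m\mu\tau h_i}{\|a_i\|^2}+\tau^2\sum_j\omega_j^2\big[2(h_j^2-g_j^2)+(2h_j+\tau\omega_j)^2\big].$$
The first term is at most $\alpha h_i^2$ by (20). For $j\ne i$, the bracket is at most
$$4.4g_j^2+6.4|h_j^2-g_j^2|+11\tau^2\omega_j^2.$$
By (20), (21) and $\tau^2=O(\log n)$, the sum over $j\ne i$ is at most
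$$4.45\alpha+6.4\sqrt{4\alpha F(x)/n}+44\alpha\tau^2/n\le4.5\alpha.$$
Since $\omega_i=1$, we conclude that
$$F(x^\tau)-F(x)\le\tau^2(2h_i+\tau)^2-\tau^2\big[2(g_i^2-h_i^2)-4.5\alpha\big]+\alpha h_i^2. \tag{22}$$

**3) *Upper bound:*** Suppose $x$ is a bottom of a $\Delta$-funnel with $\Delta>y_{(1)}^4$, with its sign chosen as in (20).

Suppose that some row has $h_i\ne0$ and $g_i^2-h_i^2>3\alpha$. Then (22) is at most $h_i^4+\alpha h_i^2\le g_i^4<\Delta$ along the segment, and it is negative at the far end. This is impossible for a bottom. Hence every row has $h_i=0$ or $g_i^2-h_i^2\le3\alpha$.

Put $\delta=x-\bar x\neq0$ and $W_j=h_j(h_j+g_j)$. First order optimality gives
$$0\ge\tfrac14\nabla F(x)^T\delta=\sum_jW_j(a_j^T\delta)^2. \tag{23}$$
The weight $W_j$ is negative only if $h_j$ lies strictly between $0$ and $-g_j$. In that case
$$-W_j=|h_j|(y_j-|h_j|)\le\tfrac12(g_j^2-h_j^2).$$
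Thus $W_j\ge-\min(g_j^2,\,3\alpha/2)$ for every $j$.

Fix a small absolute constant $\eta$, and then $Y\ge1$ with $\mathbb Eg^4\mathbf 1_{|g|>Y}\le\eta^2$. We split (23) into two parts.

*Rows with $y_j>Y$.* Let $d_j^2=\min(g_j^2,3\alpha/2)\mathbf 1_{y_j>Y}$. Apply (G1) conditionally on $g$, and bound the first column by the law of large numbers. Whp,
$$\|\operatorname{diag}(d)A\|\le4\eta\sqrt m+\sqrt{3\alpha/2}\,(\sqrt n+n^{1/4})\le\sqrt{1.6\,m}.$$
These rows contribute at least $-1.6m\|\delta\|^2$.

*Rows with $y_j\le Y$.* By (G3), applied to a clipped square, whp $\sum_{y_j\le Y}g_j^2a_ja_j^T\succeq0.9mI$. Also
$$W_j=2g_j^2+3g_j\,a_j^T\delta+(a_j^T\delta)^2.$$
If $|a_j^T\delta|\le\eta/Y$, then $W_j\ge2g_j^2-3\eta$. By (20), only $o_\alpha(1)m$ rows violate this condition, and on them $W_j\ge2g_j^2-3Y^2$. By (G1) and (G2), the rows with $y_j\le Y$ contribute at least $(1.8-6\eta-o_\alpha(1))m\|\delta\|^2$.

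The total is positive, contradicting (23). Hence $\mathcal D(F)\le y_{(1)}^4$.

**4) *Lower bound:*** Let $y_i=y_{(1)}$ and $y_k=y_{(2)}$, and let $x$ be the reflection of $\bar x$ in $a_i^\perp$. Applying (22) at $\bar x$ with $\tau=-2g_i$ gives $F(x)\le19\alpha y_{(1)}^2$.

At $x$ we have $h_i=-g_i$. By (21), $h_k=g_k-2g_i\omega_k$ has the sign of $g_k$. A path from $x$ to $\bar x$ must therefore cross $h_i=0$, and a path to $-\bar x$ must cross $h_k=0$. At either crossing $F\ge y_{(2)}^4$. This proves the lower bound.

Finally, $y_{(1)}^2/\log n$ and $y_{(2)}^2/\log n$ both tend to $2$ in probability. ∎

## 5 Conclusion

We measured how far the two least squares objectives are from having a single funnel. For squared magnitudes, the picture of [1] is correct at large $\alpha$ up to an uphill allowance of $(4+o(1))\log^2n$, which is negligible on the scale of the objective. For non-squared magnitudes it fails on that scale. The required allowance is asymptotically $(\log\alpha/\alpha)^2/(3-4\log2)$ per measurement, and any fixed smaller fraction of it leaves exponentially many traps.

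Two questions remain open. The first is whether funnels of depth proportional to $n$ exist for every $\alpha>1$. The second is whether an efficient algorithm can find them. The hardness results of [16] for gapped spin glass states suggest that it cannot.
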